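\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\ve}{\varepsilon}

\title{Shape Constraints and Adaptation under Distribution Shift:\\
A Sharp Threshold for Function-on-Scalar Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

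\begin{document}
\maketitle

\begin{abstract}
Motivated by the finding that shape priors help Functional BART (FBART) mainly when
training and test sampling points differ, we determine what a shape constraint
contributes under such a shift. We consider Gaussian function-on-scalar regression with
anisotropic H\"older smoothness $\alpha$ in time and $\beta\le1$ in the covariates. The
training design and the law of the test covariates are arbitrary. Test times are
independent of the test covariates and have a density that tapers smoothly to zero inside
the domain. If the curves have a nonnegative $k$th derivative, $k\ge1$, then one explicit
estimator is minimax up to logarithms for all $\alpha\le k$, all $\beta\le1$ and every
design, and we give a geometric formula for the rate. The threshold $k$ is sharp. Beyond
it, and at any smoothness if the constraint is dropped, there are designs on which every
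method loses a power of the sample size by not knowing $(\alpha,\beta)$. A nonconstructive
argument gives a prior on shape-constrained trees whose posterior attains the adaptive
rate. We also show that, for strictly shaped smooth curves and designs with short gaps, the
shape-constrained FBART posterior is consistent across the gaps at the training covariates,
while the unconstrained one can be inconsistent.
\end{abstract}

\noindent\textbf{MSC:} Primary 62G05, 62F15; secondary 62R10.\\
\textbf{Keywords:} adaptive estimation, BART, distribution shift, function-on-scalar
regression, posterior concentration, shape constrained inference.

\section{Introduction}

Response curves are often known to be monotone or convex, and they are often not recorded
where predictions are needed. Measurements may be confined to scheduled windows, and the
schedule may vary with the characteristics of the subject. An unobserved part of a curve can
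then be reconstructed in two ways: from other times on the same curve, or from the same time
on curves with similar covariates. Which is better depends on how smooth the regression map
is in each direction, and this is unknown.

\citet{cao2025} recently proposed Functional BART (FBART), a sum-of-trees prior
\citep{chipman2010} with spline-valued leaves, and a shape-constrained variant, S-FBART.
They proved the same in-sample contraction rate for both. In their experiments the two
methods behave alike when training and test points share a distribution, while S-FBART is
much better when they do not. They posed as open problems the minimax rates and the
posterior contraction theory of shape-constrained tree ensembles under distribution shift.
Behind these problems lies a basic question. Shape constraints often leave minimax rates
unchanged \citep{kiefer1982}, so what can they achieve under shift that a well-designed
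unconstrained method cannot?

Our answer is that they make adaptation possible. Under regular designs, unknown anisotropic
smoothness costs at most a logarithmic factor \citep{kerkyacharian2001,jeong2023}. We show
that this breaks down when sampling times depend on the covariates. Variation across subjects
can then be indistinguishable from variation in time, and the two explanations lead to
different predictions. A shape constraint resolves the conflict, because it turns
neighboring observations on a curve into upper and lower bounds that hold whatever the
smoothness may be.

In this work we identify exactly how far this mechanism reaches. Let the curves have a
nonnegative $k$th derivative, so that $k=1$ is monotonicity and $k=2$ is convexity. Let
$\alpha$ and $\beta\le1$ be the anisotropic H\"older exponents in time and in the
covariates. We assume Gaussian white noise, and test times that are independent of the test
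covariates and have a tapered density (Condition~\ref{cond:test}). For $\alpha\le k$ we
characterize the minimax rate, up to logarithms, for every training design, and we attain it
with one estimator that uses neither exponent (Theorem~\ref{thm:main}). If the range of
$\alpha$ extends beyond $k$, or if the constraint is dropped, adaptation has a polynomial
price on a staggered sampling grid (Theorem~\ref{thm:impossible}). Hence the order of the
constraint is exactly the amount of smoothness in time to which one can adapt for all
designs. The taper cannot simply be omitted (Remark~\ref{rem:taper}).

From a Bayesian perspective, the negative result applies to every prior. Conversely, for each
design and test distribution there is a prior on shape-constrained trees whose posterior
attains the adaptive rate (Theorem~\ref{thm:prior}). This prior comes from a fixed-point
argument and is not the S-FBART prior. For the priors of \citet{cao2025}, under their
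assumptions and at the training covariates, we show that sampling gaps of length $\delta$ add
at most $\delta^k$ to the rate of S-FBART and can make FBART inconsistent
(Theorem~\ref{thm:fbart}).

Two bodies of earlier work are closest to ours. The first treats degenerate designs and
covariate shift, mainly for isotropic smoothness
\citep{gaiffas2005,kpotufe2021,pathak2022,schmidthieber2024,zamolodtchikov2026}. Isotropic
classes are nested, so the conflict studied here does not arise. That non-nested classes can
carry a polynomial adaptation penalty is known for linear functionals \citep{cai2005}. The
second concerns confidence statements for a single shape-constrained curve
\citep{hengartner1995,dumbgen2003,cai2013}. From it we borrow multiscale one-sided bounds and
the use of a benchmark that depends on the true function. Our rule for combining the bounds
is a variant of those of \citet{lepski1990} and \citet{goldenshluger1997}. To our knowledge,
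the lower bound that matches these estimators on every design, and the resulting threshold,
are new. Abstract priors for nonstandard losses were constructed earlier, by a different
method, by \citet{hoffmann2015}.

Section~\ref{sec:method} introduces the model and the estimator. Section~\ref{sec:minimax}
gives the minimax rates and the adaptation threshold. Posterior concentration is treated in
Section~\ref{sec:posterior}, and Section~\ref{sec:discussion} concludes. All proofs are in
the Supplementary Materials at the end of the paper.

\section{Methodology}\label{sec:method}

\subsection{Notation and model setup}

We observe
\begin{equation}\label{eq:model}
Y_{ij}=\Xi_0(t_{ij};\vx_i)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i,
\end{equation}
where $\vx_i\in[0,1]^p$, $t_{ij}\in[0,1]$, and the $\epsilon_{ij}$ are independent standard
normal variables. The design is deterministic and otherwise arbitrary. Put
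$N=\sum_im_i\ge4$, and write $\Xi(\vx)$ for the curve $\Xi(\cdot\,;\vx)$.

For an integer $k\ge0$, let $\sF_k$ be the cone of continuous functions on $[0,1]$ whose
$k$th distributional derivative on $(0,1)$ is a nonnegative measure. The cases $k=0,1,2$ give
nonnegative, nondecreasing and convex curves. For $\alpha>0$ and $s=\lceil\alpha\rceil-1$, let
$\|g\|_{C^\alpha}$ be the maximum of $\|g\|_\infty,\dots,\|g^{(s)}\|_\infty$ and the H\"older
seminorm of order $\alpha-s$ of $g^{(s)}$. For $\beta\in(0,1]$ define
\begin{align*}
\sH^{\alpha,\beta}&=\big\{\Xi:\ \|\Xi(\vx)\|_{C^\alpha}\le1,\
\|\Xi(\vx)-\Xi(\vx')\|_\infty\le\|\vx-\vx'\|_\infty^\beta\ \text{ for all }\vx,\vx'\big\},\\
\sH_k^{\alpha,\beta}&=\big\{\Xi\in\sH^{\alpha,\beta}:\ \Xi(\vx)\in\sF_k\text{ for all }\vx\big\}.
\end{align*}
For a test distribution $Q$ of $(t,\vx)$, the loss is $\|\cdot\|_Q=\|\cdot\|_{L_2(Q)}$, and the
minimax rate over a class $\sK$ is
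\[
\ve^*(\sK)=\inf_{\widetilde\Xi}\sup_{\Xi_0\in\sK}
\big(\E_{\Xi_0}\|\widetilde\Xi-\Xi_0\|_Q^2\big)^{1/2}.
\]

\begin{condition}\label{cond:test}
We have $Q(dt,d\vx)=\rho(t)\,dt\,Q_X(d\vx)$, where $Q_X$ is any probability measure on
$[0,1]^p$ and $\rho$ is a fixed bounded density vanishing outside $[\eta,1-\eta]$ for some
$\eta>0$. There are $c_\rho\in(0,1/2]$ and $b>0$ such that, for all $N\ge4$,
\[
\rho(t)\ge1/N\ \text{ and }\ |s-t|\le c_\rho(\log N)^{-b}
\quad\Longrightarrow\quad\rho(s)\ge\rho(t)/2 .
\]
\end{condition}

An example with $b=2$ is $\rho(t)\propto\exp[-\tau/\{(t-\eta)(1-\eta-t)\}]$ on
$(\eta,1-\eta)$. It approaches the uniform density as $\eta$ and $\tau$ tend to zero. No
relation between $Q$ and the training design is assumed. Constants in $\lesssim$, $\gtrsim$
and $\asymp$ may depend on $p$, $k$, $\rho$ and the smoothness exponents. Unless stated
otherwise, they do not depend on $N$, the design or $Q_X$.

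\subsection{Review of FBART and S-FBART}\label{sec:review}

FBART models $\Xi$ as a sum of $K$ trees in $\vx$. Each leaf carries the coefficients of a
spline in $J$ B-splines of order $q$ with equally spaced knots. In the prior of
\citet[Section~4]{cao2025}, $K$ and $q$ are fixed, $J$ is random, and given $J$ and the trees
the leaf vectors are independent $\mathcal N(\mathbf 0,\mathbf I_J/K)$. S-FBART restricts each
leaf vector by linear inequalities that place its spline in $\sF_k$.

Their space $\mathcal{HC}^{\alpha,\beta}$ consists of the $\beta$-H\"older maps from $[0,1]^p$
into $C^\alpha[0,1]$. Each such map is a multiple of a member of $\sH^{\alpha,\beta}$. Put
\[
d_n^2(\Xi,\Xi')=\frac1N\sum_{i,j}(\Xi-\Xi')^2(t_{ij};\vx_i),\qquad
\ve_n=N^{-1/(2+1/\alpha+p/\beta)}\log^{1/2}N .
\]
Suppose that $\Xi_0\in\mathcal{HC}^{\alpha,\beta}$, that $q\ge\alpha$, that
$\max_im_i/\min_im_i$ is bounded, and that the covariates satisfy their Condition~4.1, as a
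regular grid does. Their Theorem~4.3 states that the FBART posterior $\Pi_n$ satisfies
\begin{equation}\label{eq:chz}
\Pi_n\{d_n(\Xi,\Xi_0)>C_n\ve_n\}\to0\quad\text{in probability, for every }C_n\to\infty .
\end{equation}
Their Theorem~4.6 gives \eqref{eq:chz} for S-FBART with $k\in\{1,2\}$ if, in addition,
$\alpha>k$ and $\partial_t^k\Xi_0$ is bounded below by a positive constant. We use these two
results only in Theorem~\ref{thm:fbart}.

\subsection{A max--min estimator via shape brackets}

Fix $k\ge1$ and put
\[
A=k(2k+3)^{k(k-1)/2},\qquad M=(6k+4)/\eta .
\]
Below, $h\le1$ and $\ell\le1/(2M)$ range over integer powers of two. For $t\in[\eta,1-\eta]$,
let $I$ be the half-open dyadic interval of length $\ell$ containing $t$. Its \emph{side
intervals} are $I_v=I+2v\ell$ for $v\in\sJ^-\cup\sJ^+$, where
\[
\sJ^-=\{-k,\dots,-1\},\qquad\sJ^+=\{-k+1,\dots,-1\}\cup\{1\}.
\]
They lie in the window $W_\ell(t)=[t-(2k+1)\ell,\,t+(2k+1)\ell]\subset[\eta/2,1-\eta/2]$.
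Lemma~\ref{lem:bracket} shows that averages over the side intervals bracket a
shape-constrained curve, however the points are placed within them.

\begin{lemma}\label{lem:bracket}
Let $P_v$ be any probability measures on the intervals $I_v$, and write $P_vg=\int g\,dP_v$.
There are weights $(w_v^\pm)_{v\in\sJ^\pm}$, depending only on $t$ and these measures, such
that $\sum_v|w_v^\pm|\le A$ and
\[
\sum_{v\in\sJ^-}w_v^-P_vg\ \le\ g(t)\ \le\ \sum_{v\in\sJ^+}w_v^+P_vg
\qquad\text{for all }g\in\sF_k .
\]
Both inequalities are equalities for polynomials of degree less than $k$.
\end{lemma}

The weights are given explicitly in \eqref{eq:weights}. Let $B$ be the half-open dyadic cube of
side $h$ containing $\vx$, and let $3B$ be the concentric closed cube of side $3h$, intersected
with $[0,1]^p$. Let $n_{h,\ell}(t;\vx)$ be the smallest number of design points in any of the
$k+1$ boxes $I_v\times3B$. If it is positive, let $\bar Y_v$ be the mean response in the $v$th
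box, take $P_v$ to be the empirical law of the sampling times in that box, and set
\[
L_{h,\ell}=\sum_{v\in\sJ^-}w_v^-\bar Y_v-\frac{A\log N}{\sqrt{n_{h,\ell}}},\qquad
U_{h,\ell}=\sum_{v\in\sJ^+}w_v^+\bar Y_v+\frac{A\log N}{\sqrt{n_{h,\ell}}} .
\]
Otherwise set $L_{h,\ell}=-\infty$ and $U_{h,\ell}=+\infty$. Our estimator $\widehat\Xi(t;\vx)$ is
\begin{equation}\label{eq:estimator}
\sup_h\ \min\Big\{\sup_{h'\le h,\ \ell}L_{h',\ell},\ \inf_{h'\le h,\ \ell}U_{h',\ell}\Big\},
\quad\text{truncated to }[-1,1].
\end{equation}
It climbs the dyadic tree of the covariate space, tightening the bracket until the two bounds
meet. It depends on $k$ and $\eta$, but not on $\alpha$, $\beta$ or $Q_X$.

Its accuracy is governed by the oscillations of the map in the two directions,
\[
\omega_h(\vx)=\sup_{\vx'\in3B}\|\Xi(\vx')-\Xi(\vx)\|_\infty,\qquad
e_\ell(t;\vx)=\inf_{\deg\varphi<k}\ \sup_{s\in W_\ell(t)}|\Xi(s;\vx)-\varphi(s)|,
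\]
where $\varphi$ ranges over polynomials. Define the \emph{local rate} and its test norm by
\begin{equation}\label{eq:local}
r_\Xi(t;\vx)=1\wedge\inf_{h,\ell}\big\{\omega_h(\vx)+e_\ell(t;\vx)+n_{h,\ell}(t;\vx)^{-1/2}\big\},
\qquad\Lambda(\Xi)=\|r_\Xi\|_Q .
\end{equation}
Note that $N^{-1/2}\le r_\Xi\le1$.

\begin{lemma}\label{lem:oracle}
There is an event $\sE$, determined by the errors, with
$\Prob(\sE^c)\le2N^{2p+2}e^{-(\log N)^2/2}$, on which the following holds. If $|\Xi_0|\le1$ and
every curve of $\Xi_0$ lies in $\sF_k$, then
\[
|\widehat\Xi-\Xi_0|\le2A(\log N)\,r_{\Xi_0}\quad\text{on }[\eta,1-\eta]\times[0,1]^p .
\]
\end{lemma}

Both lemmas are proved in Section~\ref{s:lemmas}.

\section{Minimax Rates and the Adaptation Threshold}\label{sec:minimax}

The local rate makes no reference to a smoothness class. Our main theorem says that, as long
as $\alpha\le k$, no method can do substantially better even when the class is known.

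\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond:test}, and let $k\ge1$, $0<\alpha\le k$ and $0<\beta\le1$. Put
$\Lambda^*=\sup\{\Lambda(\Xi):\Xi\in\sH_k^{\alpha,\beta}\}$. For every training design,
\[
(\log N)^{-kb-1}\Lambda^*\ \lesssim\ \ve^*(\sH_k^{\alpha,\beta})\ \le\
\sup_{\Xi_0\in\sH_k^{\alpha,\beta}}\big(\E\|\widehat\Xi-\Xi_0\|_Q^2\big)^{1/2}
\ \lesssim\ (\log N)\,\Lambda^* .
\]
In particular, $\widehat\Xi$ is minimax within a factor of order $(\log N)^{kb+2}$ for all these
classes at once.
\end{theorem}

See Section~\ref{s:main} for the proof. The lower bound rests on the following observation.
A wide bracket reveals a sparsely sampled box next to a place where the curve departs from a
polynomial. That departure carries mass of the $k$th derivative. Averaging the map in time
spreads this mass over the box, which leaves room for perturbations that preserve the shape.
The restriction $\alpha\le k$ is what keeps these perturbations in the H\"older ball.

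The next theorem shows that both the constraint and the restriction are needed. It uses the
\emph{staggered design}, in which the $\vx_i$ form a regular grid and
\begin{equation}\label{eq:staggered}
t_{ij}=\big[\,j-1+\mathrm{frac}\{H\vx_i(1)\}\big]/m,\qquad j=1,\dots,m,
\end{equation}
for an integer $H$. Here $\mathrm{frac}$ denotes the fractional part. Each curve is thus seen
at equally spaced times, with an offset that depends on its first covariate.

\begin{theorem}\label{thm:impossible}
Assume Condition~\ref{cond:test} with $Q_X$ uniform. Let $k\ge0$, $\alpha>\alpha'>0$ and
$0<\beta<\beta'\le1$. Let $\sK_1$ be $\sH_k^{\alpha,\beta}$ or $\sH^{\alpha,\beta}$, and suppose
that either
\begin{itemize}
\item[(i)] $\sK_2=\sH^{\alpha',\beta'}$, or
\item[(ii)] $\sK_2=\sH_k^{\alpha',\beta'}$ and $\alpha>k$.
\end{itemize}
Then there are $c>0$ and a sequence of staggered designs with $N\to\infty$ for which some
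$\Xi_1\in\sK_1$ and $\Xi_2\in\sK_2$ agree at all design points, while
\[
\|\Xi_1-\Xi_2\|_Q\gtrsim N^c\max\{\ve^*(\sK_1),\ve^*(\sK_2)\}.
\]
Consequently every estimator misses the minimax rate by a factor of order at least $N^c$ on
one of the two classes.
\end{theorem}

The proof is in Section~\ref{s:impossible}. Taking $\alpha=\bar\alpha$ and
$\alpha'=\bar\alpha/2$, and combining the two theorems, gives the threshold.

\begin{corollary}\label{cor:threshold}
Fix $\rho$ as in Condition~\ref{cond:test}, and let $k\ge0$ and $\bar\alpha>0$. Adaptation up to
logarithmic factors over $\{\sH_k^{\alpha,\beta}:\alpha\le\bar\alpha,\ \beta\le1\}$ is possible for
all training designs and all $Q_X$ if and only if $\bar\alpha\le k$. For the unconstrained
classes, the same property fails for every $\bar\alpha>0$.
\end{corollary}

\begin{remark}
The price can be severe. Take $(\alpha,\beta)=(1,\gamma)$ and $(\alpha',\beta')=(\gamma,1)$ with
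$\gamma$ small. On the design in the proof, each unconstrained class can be estimated at rate
$m^{-1}$, yet no estimator beats $m^{-\gamma}$ on both. For monotone curves, $\widehat\Xi$
attains $m^{-1}$ on both, up to logarithms. Case~(i) with $\sK_1=\sH_k^{\alpha,\beta}$ also shows
that a method has to rely on the constraint to obtain this gain: if it stays minimax over the
unconstrained class $\sK_2$, it fails on the constrained class $\sK_1$.
\end{remark}

\begin{remark}\label{rem:taper}
A bracket needs data on both sides, which is the reason for the taper.
Section~\ref{s:taper} shows that adaptation can fail for $k=1$ when $\rho$ is uniform on
$[1/4,3/4]$. For uniform test times, Theorem~\ref{thm:main} still gives an interior statement.
By comparison with the example after Condition~\ref{cond:test}, the risk of $\widehat\Xi$ on
$[2\eta,1-2\eta]$ is at most a power of $\log N$ times the minimax risk on $[0,1]$.
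\end{remark}

The same threshold decides whether the constraint can improve the rate when the smoothness is
known.

\begin{proposition}\label{prop:gain}
Assume Condition~\ref{cond:test} and let $k\ge1$.
\begin{itemize}
\item[(i)] If $\alpha\ge k$, then $\ve^*(\sH_k^{\alpha,\beta})\asymp\ve^*(\sH^{\alpha,\beta})$ for
every design.
\item[(ii)] Let $\alpha<k$ and $t_{ij}=j/m$, and let the $\vx_i$ form a regular grid with $n$ at
least a sufficiently large power of $m$. Then, as $m\to\infty$,
\[
\ve^*(\sH^{\alpha,\beta})\asymp m^{-\alpha},\qquad
\ve^*(\sH_k^{\alpha,\beta})\asymp m^{-\{k+\max(\alpha,k-1)\}/2}.
\]
\end{itemize}
\end{proposition}

Part~(i) is a standard embedding argument. Both parts are proved in Section~\ref{s:gain}.

\section{Posterior Concentration Results}\label{sec:posterior}

The data have the same law under the two maps in Theorem~\ref{thm:impossible}. Hence no
posterior, whatever the prior, contracts near the minimax rate on both classes. In the range of
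Theorem~\ref{thm:main}, a suitable shape prior does adapt.

\begin{theorem}\label{thm:prior}
Assume Condition~\ref{cond:test}, let $k\ge1$, and let $N$ exceed a constant depending only on
$p$. For every training design and every $Q_X$ there is a prior on regression trees with leaf
curves in $\sF_k$ whose posterior satisfies
\[
\E_{\Xi_0}\Pi_n\big\{\|\Xi-\Xi_0\|_Q>13A(\log N)\Lambda(\Xi_0)\big\}\le\frac3{\log N}
\]
for all $\alpha\ge1/N$, $\beta\in[1/N,1]$ and $\Xi_0\in\sH_k^{\alpha,\beta}$. The prior does not
depend on $(\alpha,\beta)$. For each fixed $\alpha\le k$ and $\beta\le1$, the posterior therefore
contracts uniformly at rate $(\log N)^{kb+2}\,\ve^*(\sH_k^{\alpha,\beta})$.
\end{theorem}

The proof, in Section~\ref{s:prior}, establishes existence and does not supply a practical
prior. We therefore also examine the priors of \citet{cao2025}. Call a design
\emph{$\delta$-spread} if $m_i=m$ for all $i$ and every closed interval of length $\delta$ in
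$[0,1]$ contains at least $c_0m\delta$ sampling times of each curve, for a fixed $c_0>0$. Such a
design may leave a fixed fraction of the time axis unobserved, and the gaps may depend on the
covariates.

\begin{theorem}\label{thm:fbart}
Assume Condition~\ref{cond:test}, with $Q_X$ the empirical law of the training covariates, and
let the covariates satisfy Condition~4.1 of \citet{cao2025}. Let $k\in\{1,2\}$, $q>k$ and
$\delta=\delta_n\to0$.
\begin{itemize}
\item[(i)] Let $\Xi_0\in\mathcal{HC}^{\alpha,\beta}$ with $k<\alpha\le q$ and
$\inf\partial_t^k\Xi_0>0$. For $\delta$-spread designs and any $C_n\to\infty$, the S-FBART
posterior satisfies $\Pi_n\{\|\Xi-\Xi_0\|_Q>C_n(\ve_n+\delta^k)\}\to0$ in probability.
\item[(ii)] Let $\Xi_0(t;\vx)=e^t$. Let $1/\delta$ and $m\delta$ be integers, and sample each curve
at $m\delta$ equally spaced times filling the first half of each interval $[v\delta,(v+1)\delta)$.
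Suppose that $m\delta\to\infty$ and $\ve_n=o(\delta^q)$, where $\ve_n$ is computed with
$(\alpha,\beta)=(q,1)$. Then for some $c>0$ the FBART posterior satisfies
$\Pi_n\{\|\Xi-\Xi_0\|_Q>c\}\to1$ in probability.
\end{itemize}
\end{theorem}

See Section~\ref{s:fbart} for the proof. The design and the map in part~(ii) satisfy the
assumptions of part~(i). In that setting both methods obey \eqref{eq:chz}, but the test error of
S-FBART is of order at most $\delta^k$ and that of FBART does not vanish.

\section{Discussion}\label{sec:discussion}

For tapered test distributions, a shape constraint of order $k$ has two effects that no
unconstrained analysis captures. It can lower the minimax rate when $\alpha<k$, and it permits
adaptation on every design exactly up to $\alpha=k$. For smoother curves of known smoothness it
does not change the minimax rate. In that case the advantage of S-FBART in
Theorem~\ref{thm:fbart} has a different source: FBART leaves the spline coefficients inside a
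gap at their prior distribution.

Several limitations remain. The logarithmic factors have not been optimized. The minimax
statements concern the anisotropic classes $\sH^{\alpha,\beta}$. Lemma~\ref{lem:oracle} applies to
bounded shape-constrained maps in $\mathcal{HC}^{\alpha,\beta}$, but we do not claim optimality
over balls of that smaller space. We have also assumed independent errors. Finally, we have not
shown that S-FBART attains the rate of Theorem~\ref{thm:prior}. Finding a computable
sum-of-trees prior that does so on every design is a natural next problem.

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Materials}

Write $u=\log N$. For $\Xi\in\sH_k^{\alpha,\beta}$ with $k\ge1$, let $\mu_\vx$ be the $k$th
distributional derivative of $\Xi(\vx)$. Taylor's formula gives
\[
e_\ell(t;\vx)\lesssim\ell^{\min(\alpha,k)},\qquad
e_\ell(t;\vx)\lesssim\ell^{k-1}\mu_\vx\{W_\ell(t)\}.\tag{T}
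\]
Integrating by parts against a smooth cutoff shows that $\mu_\vx([\eta/2,1-\eta/2])\lesssim1$.
The second bound in (T) then gives $e_\ell\lesssim\ell^{k-1}$ and, by Fubini's theorem,
$\int e_\ell\,\rho\,dt\lesssim\ell^k$. Hence
\[
\int e_\ell(t;\vx)^2\rho(t)\,dt\lesssim\ell^{\,k+\max\{\min(\alpha,k),\,k-1\}}.\tag{I}
\]

\section{Proofs of Lemmas \ref{lem:bracket} and \ref{lem:oracle}}\label{s:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:bracket}]
Take nodes $s_v\in I_v$ for $v\in\sJ^\pm$, and let $V(s)=\prod_{v<v'}(s_{v'}-s_v)>0$. Let
$s^{v\to t}$ be $s$ with $s_v$ replaced by $t$. The Lagrange interpolant of $g$ at these nodes
takes the value $\sum_vg(s_v)V(s^{v\to t})/V(s)$ at $t$. For smooth $g$, the difference between
$g(t)$ and this value is $g^{(k)}(\xi)\prod_v(t-s_v)/k!$ for some $\xi$. No node of $\sJ^-$ lies
to the right of $t$, and exactly one node of $\sJ^+$ does. So for $g\in\sF_k$, by mollification,
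\[
V(s)g(t)-\sum_vg(s_v)V(s^{v\to t})
\]
is nonnegative for $\sJ^-$ and nonpositive for $\sJ^+$. It vanishes if $g$ is a polynomial of
degree less than $k$.

Now let the $s_v$ be independent with laws $P_v$, and take expectations. Since $V(s^{v\to t})$
does not involve $s_v$, the claimed inequalities hold with
\begin{equation}\label{eq:weights}
w_v^\pm=\E V(s^{v\to t})\big/\E V(s).
\end{equation}
Each of the $k(k-1)/2$ factors of $V(s)$ is at least $\ell$, and each factor of $V(s^{v\to t})$ is
at most $(2k+3)\ell$ in absolute value. Thus $\sum_v|w_v^\pm|\le A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Axis-parallel boxes select at most $N^{2p+2}$ distinct nonempty sets $S$ of observations. Let
$\sE$ be the event that $|\sum_S\epsilon_{ij}|\le u|S|^{1/2}$ for all of them. The bound on
$\Prob(\sE^c)$ is a union bound.

Work on $\sE$, fix $(t,\vx)$, and put $g=\Xi_0(\vx)$. If $n_{h,\ell}\ge1$, then
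$|\bar Y_v-P_vg|\le\omega_h+u\,n_{h,\ell}^{-1/2}$. Lemma~\ref{lem:bracket} gives, for all $h$ and
$\ell$,
\begin{equation}\label{eq:valid}
L_{h,\ell}\le g(t)+A\omega_h,\qquad U_{h,\ell}\ge g(t)-A\omega_h .
\end{equation}
The weights reproduce polynomials, so $|\sum_vw_v^\pm P_vg-g(t)|\le(A+1)e_\ell$.

Fix $(h,\ell)$ with $n_{h,\ell}\ge1$, and put $D=2Au(\omega_h+e_\ell+n_{h,\ell}^{-1/2})$. The
preceding estimates give $L_{h,\ell}\ge g(t)-D$ and $U_{h,\ell}\le g(t)+D$. Let $\bar L_h$ and
$\bar U_h$ be the inner supremum and infimum in \eqref{eq:estimator}. Because
$\omega_{h'}\le\omega_h$ for $h'\le h$, \eqref{eq:valid} shows that both $\bar L_h$ and $\bar U_h$
are within $D$ of $g(t)$.

The supremum in \eqref{eq:estimator} is at least $\min(\bar L_h,\bar U_h)$. Its terms with index
at most $h$ are at most $\bar L_h$, and its other terms are at most $\bar U_h$. It is therefore
within $D$ of $g(t)$. Truncation does not increase the error and bounds it by $2$. Optimizing
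over $(h,\ell)$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{s:main}

By Lemma~\ref{lem:oracle}, $\E\|\widehat\Xi-\Xi_0\|_Q^2\le4A^2u^2\Lambda(\Xi_0)^2+4\Prob(\sE^c)$.
Since $\Prob(\sE^c)\lesssim1/N\le\Lambda(\Xi_0)^2$, the upper bound follows.

For the lower bound write $\ve^*=\ve^*(\sH_k^{\alpha,\beta})$. Testing between the constant maps $0$
and $N^{-1/2}$ gives $\ve^*\gtrsim N^{-1/2}$. So it suffices to consider
$\Xi\in\sH_k^{\alpha,\beta}$ with $\Lambda(\Xi)^2\ge2/N$. The set $\{\rho<1/N\}$ contributes at most
$1/N$ to $\Lambda(\Xi)^2$, hence at most half of it.

\medskip\noindent\emph{Step 1: finding sparsely sampled boxes.}
Since $N^{-1/2}\le r_\Xi\le1$, there is a power of two $a\in[N^{-1/2}/2,\,1/2]$ such that the set
$E=\{r_\Xi>a,\ \rho\ge1/N\}$ satisfies $a^2Q(E)\gtrsim\Lambda(\Xi)^2/u$. Let $h$ be the largest
power of two with $(2h)^\beta\le a/8$. Then
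\[
\omega_h\le a/8,\qquad a\le32h^\beta .
\]
Let $\ell_0$ be the largest power of two with $M\ell_0\le c_\rho u^{-b}$.

For $(t,\vx)\in E$, let $\ell$ be the largest power of two with $\ell\le\ell_0$ and
$e_\ell(t;\vx)\le a/2$. Since $r_\Xi(t;\vx)>a$, we have $n_{h,\ell}^{-1/2}>3a/8$. So some side box
$I_v\times3B$ contains at most $8/a^2$ design points. Moreover,
\begin{equation}\label{eq:maximal}
\ell=\ell_0\qquad\text{or}\qquad e_{2\ell}(t;\vx)>a/2 .
\end{equation}
In the second case, (T) and $\alpha\le k$ give $a\lesssim\ell^\alpha$. Hence $\ell$ takes $O(u)$
values.

Sort the points of $E$ by $\ell$, by $v$, and by the residue modulo $3$ of the integer index
vector of $B$. One of the resulting parts, $E'$, satisfies
\begin{equation}\label{eq:mass}
a^2Q(E')\gtrsim\Lambda(\Xi)^2/u^2 .
\end{equation}
From now on $\ell$ and $v$ are those of $E'$. Let $\mathcal B$ be the set of pairs $(I,B)$, of sides
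$\ell$ and $h$, such that $I\times B$ meets $E'$. The boxes $I_v\times3B$, for
$(I,B)\in\mathcal B$, have disjoint interiors, and each contains at most $8/a^2$ design points.

For such a pair, choose $t^*\in I$ with $\rho(t^*)\ge\max(1/N,\frac12\sup_I\rho)$.
Condition~\ref{cond:test} applied at $t^*$ gives
\begin{equation}\label{eq:taper}
\inf_{I_v}\rho\ge\tfrac14\sup_I\rho>0 .
\end{equation}
In particular $I_v\subset[\eta,1-\eta]$.

\medskip\noindent\emph{Step 2: a base map with room for perturbations.}
Define
\[
G(s;\vx)=c_1\Big[s^k+\int_0^1\Xi\{(1-M\ell)s+M\ell y;\vx\}\,dy\Big].
\]
The integral belongs to $\sH_k^{\alpha,\beta}$. So $2G\in\sH_k^{\alpha,\beta}$ for a small constant
$c_1>0$. In the sense of distributions,
\[
\partial_s^kG(s;\vx)=c_1\Big[k!+\frac{(1-M\ell)^k}{M\ell}\,
\mu_\vx\big([s-M\ell s,\ s+M\ell(1-s)]\big)\Big].
\]
We claim that
\begin{equation}\label{eq:room}
a\ell_0^k\lesssim\ell^\alpha,\qquad\text{and}\qquad
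\partial_s^kG\gtrsim a\ell_0^k\,\ell^{-k}\ \text{ on }I_v\times3B\text{ for all }(I,B)\in\mathcal B .
\end{equation}
If $\ell=\ell_0$, these follow from $a\le1$, $\alpha\le k$ and the term $k!$.

If $\ell<\ell_0$, the first claim follows from $a\lesssim\ell^\alpha$. For the second, take
$(t,\vx)\in E'\cap(I\times B)$ and $(s,\vx')\in I_v\times3B$. By \eqref{eq:maximal},
$e_{2\ell}(t;\vx')\ge a/2-\omega_h(\vx)\ge3a/8$. So (T) gives
$\mu_{\vx'}\{W_{2\ell}(t)\}\gtrsim a\ell^{1-k}$. Every point of $W_{2\ell}(t)$ is within
$(6k+3)\ell<M\ell\eta$ of $s$, and $s\in[\eta,1-\eta]$. The interval in the formula for
$\partial_s^kG$ therefore contains $W_{2\ell}(t)$. Since $M\ell\le1/2$, this proves
\eqref{eq:room}.

\medskip\noindent\emph{Step 3: a hypercube in the class.}
Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)$. Let
$\psi_{I_v}$ be its affine rescaling to $I_v$, and put
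$\chi_B(\vx)=\{1-\mathrm{dist}_\infty(\vx,B)/h\}_+$. With $\bar a=c_2a\ell_0^k$, define
\[
f_{I,B}(s;\vx)=\bar a\,\psi_{I_v}(s)\chi_B(\vx),\qquad
\Xi_\tau=G+\sum_{(I,B)\in\mathcal B}\tau_{I,B}f_{I,B},\quad\tau\in\{0,1\}^{\mathcal B}.
\]
At most one $f_{I,B}$ is nonzero at any point. The $i$th time derivative of the sum is therefore
$O(\bar a\ell^{-i})$ for $0\le i\le k$, and its $C^\alpha$ norm is $O(\bar a\ell^{-\alpha})=O(c_2)$.
In $\vx$ the sum is bounded by $\bar a$ and has Lipschitz constant at most $\bar a/h$, so its
$\beta$-H\"older seminorm is $O(\bar ah^{-\beta})=O(c_2)$. By \eqref{eq:room}, its $k$th time
derivative is dominated in absolute value by $\partial_s^kG$ when $c_2$ is small. Thus
$\Xi_\tau\in\sH_k^{\alpha,\beta}$ for all $\tau$, for a small constant $c_2\le1/2$.

\medskip\noindent\emph{Step 4: conclusion.}
If $\tau$ and $\tau'$ differ in one coordinate, the Kullback--Leibler divergence between the two
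laws of the data is at most $\frac12\bar a^2\cdot8/a^2\le1$. The $f_{I,B}$ are orthogonal in
$L_2(Q)$. Assouad's argument \citep[Section~2.7]{tsybakov2009}, which applies the two-point
testing bound to each coordinate, gives
\[
(\ve^*)^2\gtrsim\sum_{(I,B)\in\mathcal B}\|f_{I,B}\|_Q^2
\gtrsim\bar a^2\sum_{(I,B)\in\mathcal B}Q(I\times B)\ge\bar a^2Q(E').
\]
The middle inequality uses \eqref{eq:taper} and $\chi_B=1$ on $B$. By \eqref{eq:mass} and
$\ell_0\asymp u^{-b}$, we obtain $(\ve^*)^2\gtrsim u^{-2kb-2}\Lambda(\Xi)^2$. \qed

\section{Proof of Theorem \ref{thm:impossible}}\label{s:impossible}

Let $\gamma=\alpha'$ in case (i) and $\gamma=\max(\alpha',k)$ in case (ii). In both cases
$\gamma<\alpha$. Put $a=m^{-\gamma}$ and $H=\lceil a^{-1/\beta}\rceil$. Use the design
\eqref{eq:staggered} with $n_1=m^{C}$ grid points per axis, where the integer $C$ is chosen below.
Then $N=m^{1+pC}$.

\medskip\noindent\emph{Two indistinguishable maps.}
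Define
\begin{align*}
\Xi_1(t;\vx)&=c_1\big[t^k+(2\pi)^{-k}a\cos\{2\pi H\vx(1)\}\big],\\
\Xi_2(t;\vx)&=c_1\big[t^k+(2\pi)^{-k}a\cos(2\pi mt)\big].
\end{align*}
We have $aH^\beta\lesssim1$ and $am^{\alpha'}\le1$. So for small $c_1$,
$\Xi_1\in\sH_k^{\alpha,\beta}$ and $\Xi_2\in\sH^{\alpha',\beta'}$. In case (ii) we also have
$am^k\le1$, which gives $\partial_t^k\Xi_2\ge0$. The two maps agree on
\[
\Gamma=\{(t,\vx):mt-H\vx(1)\in\mathbb Z\},
\]
and $\Gamma$ contains the design. Under $Q_X$ the variance of $\cos\{2\pi H\vx(1)\}$ is $1/2$, so
$\|\Xi_1-\Xi_2\|_Q\gtrsim a$.

\medskip\noindent\emph{Estimation on $\Gamma$.}
Let $(t,\vx)\in\Gamma$ with $t\in[\eta/2,1-\eta/2]$. At least a constant times $n_1^{1/2}$ curves
have $\|\vx_i-\vx\|_\infty\le n_1^{-1/2}$. For large $C$ and $m$, each of them is observed at the
time $t+H\{\vx_i(1)-\vx(1)\}/m$, which is within $Hn_1^{-1/2}$ of $t$. Put
$\gamma_0=\min(\alpha',\beta)$. On either class, the mean of these observations estimates
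$\Xi_0(t;\vx)$ with root mean squared error of order at most
\[
(Hn_1^{-1/2})^{\gamma_0}+n_1^{-1/4}.
\]
Choose $C$ so that this is $O\{\min(m^{-\alpha},H^{-\beta'})\}$.

\medskip\noindent\emph{Estimation off $\Gamma$.}
For fixed $\vx$, the times in $\Gamma$ have spacing $1/m$. Polynomial interpolation of the
estimates at the $\lceil\alpha\rceil$ nearest such times has bounded weights, and its bias on
$\sK_1$ is $O(m^{-\alpha})$. Hence $\ve^*(\sK_1)\lesssim m^{-\alpha}=a^{\alpha/\gamma}$.

Also, each $(t,\vx)$ has a point $(t,\vx')\in\Gamma$ with $\vx'\in[0,1]^p$ and
$\|\vx'-\vx\|_\infty\le1/H$. Using the estimate at that point gives
$\ve^*(\sK_2)\lesssim H^{-\beta'}\le a^{\beta'/\beta}$.

Both exponents exceed one and $a$ is a negative power of $N$, which proves the displayed claim of
the theorem. The data have the same law under $\Xi_1$ and $\Xi_2$. By the triangle inequality, any
estimator has root mean squared loss at least $\|\Xi_1-\Xi_2\|_Q/2$ at one of them. \qed

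\section{The example in Remark \ref{rem:taper}}\label{s:taper}

Let $k=p=1$, let $\rho$ be uniform on $[1/4,3/4]$, and let $Q_X$ be the point mass at $0$. For small
$a$ put $t_a=1/4+a^2$. Observe the curve at $x=0$ on a regular grid of $[t_a+a^3,1]$, and the curve
at $x=a^3$ on a regular grid of $[0,t_a]$. Take the grid sizes to be a large power of $1/a$, so
that local averages estimate both observed pieces with error $O(a^3)$ on the two classes below.

On $\sH_1^{1,1/3}$, constant extrapolation to the left has error $O(a^2)$ on a test interval of
length $O(a^2)$. So the minimax rate is $O(a^3)$. On $\sH_1^{1/3,1}$, copying from $x=a^3$ has error
$O(a^3)$, and the remaining interval of length $a^3$ is filled with error $O(a)$. So the minimax
rate is $O(a^{5/2})$.

The map $a(1-x/a^3)_+$ belongs to the first class, and the map $a\min\{1,(t-t_a)_+/a^3\}$ belongs to
the second. They agree on the design and are at distance of order $a^2$. Every estimator therefore
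loses a factor of order at least $a^{-1/2}$ on one class, and this is a power of $N$.

\section{Proof of Proposition \ref{prop:gain}}\label{s:gain}

(i) If $\alpha\ge k$, then $c_1(t^k+\Xi)\in\sH_k^{\alpha,\beta}$ for all $\Xi\in\sH^{\alpha,\beta}$ and
a small $c_1\le1$. Estimating within this subclass amounts to estimating $\Xi$ at the larger noise
level $1/c_1$, with the loss multiplied by $c_1$. Hence
$c_1\ve^*(\sH^{\alpha,\beta})\le\ve^*(\sH_k^{\alpha,\beta})\le\ve^*(\sH^{\alpha,\beta})$.

\medskip\noindent
(ii) When $n$ is a large power of $m$, averaging over nearby covariates estimates each
$\Xi_0(j/m;\vx)$ with error $O(m^{-k})$. Interpolate at the $k$ grid times nearest to $t$. The bias is
$O\{e_\ell(t;\vx)\}$ with $\ell\asymp1/m$. This is $O(m^{-\alpha})$ on $\sH^{\alpha,\beta}$, and (I) gives
the upper bound on $\sH_k^{\alpha,\beta}$. The maps $0$ and $c\,m^{-\alpha}\sin(2\pi mt)$ agree on the
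design, which gives the unconstrained lower bound.

For the constrained lower bound put $\alpha_*=\max(\alpha,k-1)$ and $\sigma=\alpha_*-k+1\in[0,1)$. By
Condition~\ref{cond:test}, $\rho$ is bounded below on some fixed interval. Choose in it an evenly
spaced family of grid cells whose number is of order $m^\sigma$. Let $\mu$ have density $m^{1-\sigma}$
on these cells and zero elsewhere. Then $\mu(U)\lesssim|U|^\sigma$ for every interval $U$. So the
$k$-fold integral $g$ of $\mu$ lies in $\sF_k$ and has $\|g\|_{C^{\alpha_*}}\lesssim1$.

Add to $g$ the bump $c\,m^{-\alpha_*}\psi_I$ on each chosen cell $I$, with $\psi$ as in
Section~\ref{s:main}. The $k$th derivative of each bump is $O(c\,m^{1-\sigma})$, so the sum remains in
$\sF_k$ for small $c$, and its $C^{\alpha_*}$ norm remains bounded. After multiplication by a constant,
the two curves define maps in $\sH_k^{\alpha,\beta}$ that agree on the design. Their squared distance
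is of order $m^{\sigma-1-2\alpha_*}=m^{-k-\alpha_*}$. \qed

\section{Proof of Theorem \ref{thm:prior}}\label{s:prior}

\noindent\emph{Step 1: a finite set of trees.}
All the classes in the statement lie in $\sH_k^{1/N,1/N}$, which is totally bounded in the supremum
norm. Any member can be approximated uniformly by a tree map: on each cube of a fine dyadic
partition, use a Bernstein polynomial of the curve at the center of the cube. Bernstein
polynomials preserve $\sF_k$ and the bound $1$. So there is a finite set $\Theta$ of tree maps,
bounded by $1$ and with leaf curves in $\sF_k$, that approximates every member of
$\sH_k^{1/N,1/N}$ within $N^{-2}$.

For $\theta\in\Theta$, let $p_\theta$ be the density of the data. Let $\mathcal G_\theta$ be the set of
data vectors for which $\|\widehat\Xi-\theta\|_Q\le2Au\Lambda(\theta)$. Lemma~\ref{lem:oracle} does not
require continuity in $\vx$, so $\Prob_\theta(\mathcal G_\theta^c)\le\Prob(\sE^c)$. Define
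\[
i(\theta)=\big\lceil\log_2\{N^{1/2}\Lambda(\theta)\}\big\rceil\in[0,\log_2N],\qquad
z(\theta)=u^{-i(\theta)} .
\]

\medskip\noindent\emph{Step 2: a bound on average.}
For a probability vector $\nu$ on $\Theta$, let $\Pi^\nu$ be the posterior under the prior
proportional to $z\nu$. Put
\[
\phi_\theta(\nu)=\E_\theta\Pi^\nu\{\theta':\|\theta'-\theta\|_Q>6Au\Lambda(\theta)\}.
\]
This is continuous in $\nu$ by dominated convergence.

Draw $\theta\sim\nu$, then $y\sim p_\theta$, then $\theta'\sim\Pi^\nu(\cdot\mid y)$. The joint density
$F$ satisfies
\begin{equation}\label{eq:swap}
F(\theta,\theta',y)
=\frac{\nu(\theta)p_\theta(y)\,z(\theta')\nu(\theta')p_{\theta'}(y)}
{\sum_\vartheta z(\vartheta)\nu(\vartheta)p_\vartheta(y)}
=\frac{z(\theta')}{z(\theta)}\,F(\theta',\theta,y).
\end{equation}
Suppose that $i(\theta')\le i(\theta)$ and $y\in\mathcal G_\theta\cap\mathcal G_{\theta'}$. Then
$\Lambda(\theta')\le2\Lambda(\theta)$, and so $\|\theta'-\theta\|_Q\le6Au\Lambda(\theta)$. The three ways
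in which this supposition can fail are bounded as follows.
\begin{itemize}
\item The event $i(\theta')>i(\theta)$ has probability at most $1/u$, by \eqref{eq:swap}.
\item The event $y\notin\mathcal G_\theta$ has probability at most $\Prob(\sE^c)$.
\item The event $y\notin\mathcal G_{\theta'}$ has probability at most $u^{\log_2N}\Prob(\sE^c)$, by
\eqref{eq:swap}.
\end{itemize}
Since $u^{\log_2N}\Prob(\sE^c)\le\exp\{O(u\log u)-u^2/2\}$, for large $N$ we obtain
\begin{equation}\label{eq:average}
\sum_\theta\nu(\theta)\phi_\theta(\nu)\le2/u\qquad\text{for every }\nu .
\end{equation}

\medskip\noindent\emph{Step 3: a fixed point.}
We use the map of \citet{nash1951}. Let $g_\theta(\nu)=\{\phi_\theta(\nu)-2/u\}_+$ and
$S=\sum_\theta g_\theta$. By Brouwer's theorem, $\nu\mapsto(\nu+g)/(1+S)$ has a fixed point $\nu^*$, at
which $S\nu^*=g$. If $S>0$, then $\phi_\theta(\nu^*)>2/u$ on the whole support of $\nu^*$, contradicting
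\eqref{eq:average}. Hence $S=0$, and $\phi_\theta(\nu^*)\le2/u$ for every $\theta\in\Theta$. We take the
prior proportional to $z\nu^*$.

Given $\Xi_0$, choose $\theta\in\Theta$ within $N^{-2}$ of it in the supremum norm. The two laws of the
data are within $N^{-3/2}$ in total variation. By \eqref{eq:local},
$\Lambda(\theta)\le\Lambda(\Xi_0)+3N^{-2}\le2\Lambda(\Xi_0)$. So the ball of radius $6Au\Lambda(\theta)$
around $\theta$ lies in the ball of radius $13Au\Lambda(\Xi_0)$ around $\Xi_0$. This proves the stated
bound. The last assertion of the theorem follows from Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:fbart}}\label{s:fbart}

In this section constants may also depend on $c_0$, $q$ and $\Xi_0$.

\medskip\noindent
(i) Let $\Xi$ be any map with curves in $\sF_k$, and put $g=\Xi(\vx_i)$ and $g_0=\Xi_0(\vx_i)$. Take
$\ell\in[2\delta,4\delta)$, and let $P_v$ be the empirical law of the sampling times of curve $i$ in
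$I_v$. Apply Lemma~\ref{lem:bracket} to $g$, and polynomial reproduction with (T) to $g_0$. This
gives
\[
|g(t)-g_0(t)|\lesssim\delta^k+\max_v|P_v(g-g_0)| .
\]
Each $I_v$ contains at least $c_0m\delta$ sampling times, so
\[
|P_v(g-g_0)|^2\le\frac1{c_0m\delta}\sum_{j:\,t_{ij}\in I_v}(g-g_0)^2(t_{ij}).
\]
Each sampling time lies in a side interval of at most $k+1$ dyadic intervals $I$. Integrating over
$t$ and averaging over $i$ therefore yields
\[
\|\Xi-\Xi_0\|_Q\lesssim\delta^k+d_n(\Xi,\Xi_0).
\]
Every S-FBART draw has curves in $\sF_k$, so the claim follows from \eqref{eq:chz}.

\medskip\noindent
(ii) Suppose first that $J\le16q/\delta$. Then each sampled half-interval contains a knot-free
interval of length of order $\delta$. Its sampling times include a constant times $m\delta$ disjoint
arithmetic progressions, each with $q+1$ terms and step of order $\delta$. Along such a progression,
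the $q$th difference of a spline vanishes, while that of $e^t$ is at least a constant times
$\delta^q$. Hence $d_n(\Xi,\Xi_0)\gtrsim\delta^q$. By \eqref{eq:chz} and $\ve_n=o(\delta^q)$, we conclude
that $\Pi_n(J>16q/\delta)\to1$ in probability.

If $J>16q/\delta$, each B-spline has support of length at most $\delta/8$. We can then select a family
$\mathcal S$ of B-splines $\varphi_j$, with $|\mathcal S|\asymp J$, whose supports are disjoint, lie in
the unsampled half-intervals, and lie in a fixed interval on which $\rho$ is bounded below. The
likelihood does not involve their coefficients. Given $J$, the trees and all other coefficients,
they keep their prior law. Thus, conditionally,
\[
\Xi-\Xi_0=F_0+\sum_{j\in\mathcal S}\varphi_j(t)Z_j(\vx),
\]
where $F_0$ is fixed and the $Z_j$ are independent centered Gaussian processes with
$Z_j(\vx)\sim\mathcal N(0,1)$.

The squared test norm of the sum equals $\sum_{j\in\mathcal S}\lambda_jX_j$, where
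$\lambda_j=\int\varphi_j^2\rho\,dt\asymp1/J$ and $X_j=n^{-1}\sum_iZ_j(\vx_i)^2$. The $X_j$ are
independent, with mean $1$ and variance at most $2$. By Chebyshev's inequality, there is $c>0$ such
that this norm is at most $c$ with probability $O(1/J)=O(\delta)$. By the inequality of
\citet{anderson1955}, translating a centered Gaussian vector cannot increase the probability of a
symmetric convex set. So the same bound holds after adding $F_0$, and the claim follows. \qed

\end{document}
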